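# The Exact Cost of Saving Stochastic Bandits from Adaptive Poisoning Attacks via Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Rangi, Tran-Thanh, Xu and Franceschetti showed that $O(\log T)$ verified rewards protect a stochastic bandit against unlimited poisoning. We determine the exact cost of this protection when the learner may read a report before deciding to verify it. For any prices $c>0$ and $\gamma\ge0$, we find the smallest constant $\Gamma$ for which a secure algorithm can guarantee
$$\text{regret}+c\cdot\text{verifications}\le(\Gamma+o(1))\log T+\gamma\cdot\text{contamination}.$$
The result covers multi-armed bandits with bounded rewards, and structured bandits and episodic reinforcement learning with finitely many actions and outcomes. One algorithm attains the optimal constant simultaneously against every closed convex class of adaptive attackers, knowing neither the class nor the amount of contamination. In each class, memoryless attacks are the worst.

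For multi-armed bandits, we also show that the optimal regret *constant* of the attack-free problem can be kept under every attack. We find in closed form how many verifications this guarantee requires when the reports are honest. The number scales as $\sum_i\log T/\Delta_i$, whereas earlier algorithms use $\sum_i\log T/\Delta_i^2$.

## 1 Introduction

Bandit algorithms often receive their rewards through logs, sensors or communication links that they do not control. An attacker who sits on such a link can see the chosen action and its reward, and report something else. A logarithmic amount of this contamination forces linear regret on standard algorithms (Jun et al., 2018; Liu and Shroff, 2019).

Rangi et al. (2022) proposed *verification* as a remedy: the learner pays to see a few true rewards, through a secure channel or an audit. Their algorithms have $O(\log T)$ regret under every attack and use $O(\sum_i\log T/\Delta_i^2)$ verifications, where $\Delta_i$ is the gap of arm $i$. Their lower bound rules out $(\log T)^{1-\alpha}$ verifications.

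This leaves the actual cost of security unknown. Those algorithms learn from verified rewards alone, so they pay for a complete trusted experiment even when nobody attacks. An audit offers more than a clean sample, because it also tests the unverified reports. The difficulty is that an adaptive attacker can earn trust and then change its behaviour. We make the following contributions.

- In Section 3 we give the exact trade-off between regret, verification and contamination. The lower bound uses only memoryless attacks (Theorem 1). A single algorithm matches it against adaptive attacks, in every closed convex attacker model at once (Theorem 2). In particular, an unknown amount of contamination can be charged at an arbitrarily small rate $\gamma$, and we determine what this costs (Corollary 1).

- In Section 4.1 we find the fewest verifications that a secure algorithm can make on honest reports (Theorem 3). With two arms the answer is $\log T/\log(1+\Delta)$, whatever the reward distributions.

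- In Section 4.2 we show that security need not cost any regret to first order. An explicit algorithm keeps the optimal attack-free regret constant under every attack, and its number of verifications on honest reports is exactly optimal (Theorem 4).

- In Section 5 we compare verification models and discuss related work. A learner that must decide before reading the report cannot obtain these savings (Proposition 1). One-bit verification, proposed as an open direction by Rangi et al., retains both constants of Theorem 4, up to a term nearly linear in the number of attacks (Proposition 2).

All proofs are in the appendices.

## 2 Preliminaries and Problem Statement

### 2.1 Poisoning Attacks on Structured Bandits

There are $K\ge2$ actions and a known horizon $T$. Outcomes lie in a compact metric space $\mathcal X$, whose distance we write as $|x-y|\le1$. Outcome $x$ pays $r(x)\in[0,1]$, where $r$ is continuous. A *model* $P=(P_1,\dots,P_K)$ gives the outcome law of each action, and $\mu_i(P)=\int r\,dP_i$.

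The learner knows a class $\mathcal M$ containing $P$. Every model in $\mathcal M$ has a unique best action $i^*$, and this action is not the same in all models. For the true model, write $\mu^*=\mu_{i^*}$, $\Delta_i=\mu^*-\mu_i$, $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$ and $H=\sum_{i\ne i^*}1/\Delta_i$.

Let $\mathrm{Alt}_j$ be the weak closure of $\{Q\in\mathcal M:i^*(Q)\ne j\}$. We assume the following throughout, although only the lower bounds use it.

**Assumption.** For each $j$, each $Q\in\mathrm{Alt}_j$ and each $\epsilon>0$, some $Q'\in\mathcal M$ has $i^*(Q')\ne j$ and $Q'_i\ge(1-\epsilon)Q_i$ for all $i$.

This holds automatically if $\mathcal X$ or $\mathcal M$ is finite. It also holds for the class $\mathcal M_{\rm MAB}$ of all bandits with $\mathcal X=[0,1]$, $r(x)=x$ and a unique best mean $\mu^*<1$. There, $\mathrm{Alt}_j$ consists of all $Q$ with an optimal arm $i\ne j$. To obtain $Q'$, mix $Q_i$ with $\delta_{1/2}$ and the other arms with $\delta_0$.

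In round $t$ the learner picks $i_t$, a fresh outcome $X_t\sim P_{i_t}$ is drawn, and the attacker delivers a *report* $Y_t\in\mathcal X$. The attacker is strong: it knows $P$, the algorithm, everything from earlier rounds, $i_t$ and $X_t$. It does not see the learner's coins for the current round.

An *environment* $\pi=(\pi_1,\dots,\pi_K)$ gives a joint law of $(X,Y)$ for each action. Let $\mathcal E(P)$ be the compact convex set of environments with $X$-marginals $P$. Conditionally on the past, any attack determines an environment $\pi_t\in\mathcal E(P)$ for round $t$. The attack is *memoryless* if $\pi_t$ always equals one fixed $\pi$. The *honest* environment has $Y=X$.

An *attacker model* is a nonempty closed convex set $\mathcal S\subseteq\mathcal E(P)$. An attack *obeys* $\mathcal S$ if $\pi_t\in\mathcal S$ for all $t$, and it may otherwise adapt freely. Examples are unrestricted attackers, attackers who only inflate rewards, attackers who reach only some arms, and attackers whose lies have bounded size or bounded probability.

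### 2.2 Remedy via Auditing

After reading $Y_t$, the learner chooses $Z_t\in\{0,1\}$, possibly at random. If $Z_t=1$, the round is *verified* and the learner also sees $X_t$. The regret, number of verifications, amount of contamination and number of attacks are
$$R_T=\mathbb E\sum_{t\le T}\Delta_{i_t},\quad V_T=\mathbb E\sum_{t\le T}Z_t,\quad C_T=\mathbb E\sum_{t\le T}|X_t-Y_t|,\quad J_T=\mathbb E\sum_{t\le T}\mathbf 1(X_t\ne Y_t).$$
An algorithm is *secure* if $\sup_{\text{attacks}}R_T=o(T^\alpha)$ for every $P\in\mathcal M$ and $\alpha>0$. Given $c>0$ and $\gamma\ge0$, its *net cost* is
$$G_T=R_T+cV_T-\gamma C_T.$$
A bound on $G_T$ over all attacks is thus a guarantee with additive term $\gamma C_T$, for an unknown contamination budget. All asymptotic statements are for a fixed model as $T\to\infty$.

**Question 1:** *What is the smallest net cost that a secure algorithm can guarantee against a given attacker model? Must it know that model?*

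**Question 2:** *How few verifications can a secure algorithm make when the reports are honest?*

**Question 3:** *Can the optimal attack-free regret constant survive every attack, and with how many verifications?*

## 3 Tight Characterization for the Cost of Security

A *verification rule* is a measurable function $a:\mathcal X\to[0,1]$. Under it, the learner observes $O=(Y,X)$ with probability $a(Y)$, and $O=(Y,\bot)$ otherwise. Let $\pi_i^a$ be the law of $O$, and let $\pi_i^Y$ be the law of the report. By the chain rule,
$$D_a(\pi_i\|\pi_i'):=\mathrm{KL}(\pi_i^a\|\pi_i'^{\,a})=\mathrm{KL}(\pi_i^Y\|\pi_i'^{\,Y})+\int a(y)\,\mathrm{KL}\big(\pi_i(\cdot|y)\,\|\,\pi_i'(\cdot|y)\big)\,\pi_i^Y(dy).\tag{1}$$

Fix $\pi\in\mathcal E(P)$. An *allocation* $(n,a)$ consists of numbers $n_i\in[0,\infty)$ and rules $a_i$. It stands for $n_i\log T$ pulls of action $i$, of which $m_i\log T$ are verified, where $m_i=n_i\int a_i\,d\pi_i^Y$.

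Let $\Pi=\bigcup_{Q\in\mathrm{Alt}_{i^*}}\mathcal E(Q)$, which is compact. With the convention $0\cdot\infty=0$, the allocation is *feasible* if
$$I_{n,a}(\pi'):=\sum_in_iD_{a_i}(\pi_i\|\pi_i')\ge1\qquad\text{for all }\pi'\in\Pi.$$
Write $\kappa_i=\int|x-y|\,d\pi_i$, and define
$$\Gamma(\pi)=\inf_{(n,a)\text{ feasible}}\sum_i\big(n_i\Delta_i+cm_i-\gamma n_i\kappa_i\big),\qquad\Gamma(\mathcal S)=\sup_{\pi\in\mathcal S}\Gamma(\pi).\tag{2}$$

Every $Q\in\mathrm{Alt}_{i^*}$ moves some mean by at least $\Delta_{\min}/2$. By Pinsker's inequality, $n_i=2/\Delta_{\min}^2$ with $a_i\equiv1$ is therefore feasible, and $\Gamma(\mathcal S)<\infty$. If $\gamma\kappa_i>\Delta_i$ for some $i$, adding unverified pulls of $i$ shows that $\Gamma(\pi)=-\infty$. Otherwise $\Gamma(\pi)\ge0$. In particular, $\Gamma(\mathcal S)\ge0$ whenever $\gamma=0$ or $\mathcal S$ contains the honest environment.

### 3.1 Lower Bound on the Cost

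**Theorem 1.** *For every secure algorithm, every $P\in\mathcal M$ and every memoryless attack $\pi\in\mathcal E(P)$,*
$$\liminf_{T\to\infty}G_T/\log T\ge\Gamma(\pi).$$

The proof starts from the change of measure of Lai and Robbins (1985) and Graves and Lai (1997). An additional minimax step is needed, because the algorithm may concentrate its verifications on increasingly rare reports of the best action.

### 3.2 Matching Upper Bound against Adaptive Attackers

Our main result is that adaptivity gains the attacker nothing, and that the learner need not know the attacker model.

**Theorem 2.** *Given $\mathcal M$, $c$ and $\gamma$, there is a secure algorithm such that, for every $P\in\mathcal M$ and every attacker model $\mathcal S\subseteq\mathcal E(P)$,*
$$\limsup_{T\to\infty}\ \sup_{\text{attacks obeying }\mathcal S}\ \frac{G_T}{\log T}\le\max\{\Gamma(\mathcal S),0\}.$$
*Hence, whenever $\Gamma(\mathcal S)\ge0$, its worst-case net cost is $(\Gamma(\mathcal S)+o(1))\log T$. No secure algorithm does better, even one designed for $\mathcal S$.*

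The algorithm has two ingredients. Tests that are valid under every attack keep it safe. A forecast of the attack tells it which tests will be cheap.

**Plans.** A *plan* $p=(j,w,a,\mathcal F)$ consists of a candidate action $j$, a distribution $w$ over actions, continuous rules $a_i$, and a finite list $\mathcal F$ of *tests*. A test $f=(f_1,\dots,f_K)$ is a tuple of continuous real functions of the observation. Put
$$\bar f_i(x)=\max_y\big\{(1-a_i(y))e^{f_i(y,\bot)}+a_i(y)e^{f_i(y,x)}\big\}.$$
We require that every $Q\in\mathrm{Alt}_j$ has a test $f^{p,Q}\in\mathcal F$ with
$$\int\bar f_i^{\,p,Q}\,dQ_i\le1\quad\text{for all }i.\tag{3}$$
If $Q$ is the true model, then $\exp f_i^{p,Q}(O)$ has mean at most one, whatever the attacker reports. The plan's *power* $b_p$ and *cost* $g_p$ per round are
$$b_p(\pi)=\min_{f\in\mathcal F}b_{p,f}(\pi),\qquad b_{p,f}(\pi)=\sum_iw_i\int f_i\,d\pi_i^{a_i},$$
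$$g_p(\pi)=\sum_iw_i\Big(\mu_j-\mu_i+c\int a_i\,d\pi_i^Y-\gamma\kappa_i\Big),$$
where $\mu_i$ and $\kappa_i$ are computed under $\pi$.

**Lemma 1.** *There is a sequence of plans $p_1,p_2,\dots$ with the following property. For every $P\in\mathcal M$, $\pi\in\mathcal E(P)$ and $A>\max\{\Gamma(\pi),0\}$, some plan $p$ in the sequence has $b_p(\pi)>0$ and $g_p(\pi)<A\,b_p(\pi)$.*

**Forecasts.** Fix an integer $k$ and keep the first $k$ plans. Let $\Phi(\pi)$ be the vector of all their numbers $b_{p,f}(\pi)$ and $g_p(\pi)$. It has the form $\sum_i\int\varphi_i\,d\pi_i$ for known continuous functions $\varphi_i$. For any vector $z$ of the same dimension, $b_p(z)$ and $g_p(z)$ denote the power and cost read from its coordinates.

Let $B\ge1+c$ bound the absolute values of all tests in these plans, and set $\delta=(Bk^2)^{-2}$. Forecasts are taken from a finite Euclidean $\delta$-net $\mathcal Z$ of a cube containing the range of $\Phi$.

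> **Algorithm 1: Calibrated-Audit.** Start with $L(j,Q)=0$ for all $j$ and $Q\in\mathrm{Alt}_j$. In each round:
>
> 1. Draw a forecast $z_t\in\mathcal Z$ as in Lemma 2.
> 2. Among the first $k$ plans with $b_p(z_t)\ge1/k$, let $p(z_t)=(j,w,a,\mathcal F)$ be the first that minimizes $g_p(z_t)/b_p(z_t)$. If there is none, use $p_1$.
> 3. With probability $k^{-2}$, *probe*: pull a uniformly random action, verify it, and set $\hat\Phi_t=Kk^2\varphi_{i_t}(X_t,Y_t)$.
> 4. Otherwise set $\hat\Phi_t=0$, pull $i_t\sim w$, and verify with probability $a_{i_t}(Y_t)$. Add $f^{p(z_t),Q}_{i_t}(O_t)$ to $L(j,Q)$ for every $Q\in\mathrm{Alt}_j$.
> 5. If $\min_QL(j,Q)\ge\log T$, commit: play $j$ in all remaining rounds without verification.

Only finitely many of the processes $L(j,Q)$ are distinct. Below, $O_k(1)$ denotes a constant that depends only on $k$, $\mathcal M$, $c$ and $\gamma$.

**Lemma 2.** *The forecasts can be drawn using only earlier forecasts and $\hat\Phi_1,\dots,\hat\Phi_{t-1}$, so that for every attack and every stopping time $\tau\le T$,*
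$$\mathbb E\sum_{z\in\mathcal Z}\Big\|\sum_{t\le\tau:\,z_t=z}\big(\Phi(\pi_t)-z\big)\Big\|\le3\delta\,\mathbb E\tau+O_k(1).$$

The rounds that share a forecast therefore behave, in total, like a memoryless attack that was predicted correctly. By convexity, that attack belongs to $\mathcal S$. Theorem 2 follows by letting $k$ grow slowly with $T$.

For $\gamma=0$ and unrestricted attackers, the constant simplifies to
$$\Gamma(\mathcal E(P))=\inf\Big\{\sum_in_i(\Delta_i+c):\ \sum_in_i\mathrm{KL}(P_i\|Q_i)\ge1\ \ \forall Q\in\mathrm{Alt}_{i^*}\Big\}.\tag{4}$$
Verifying every pull gives "$\le$", and an attacker who always sends the same report gives "$\ge$". Once contamination is charged, the dependence on the gaps improves from quadratic to linear.

**Corollary 1.** *On $\mathcal M_{\rm MAB}$, for each $\gamma\in(0,1]$, a secure algorithm guarantees under every attack that*
$$R_T+V_T\le\big(80H/\gamma+o(1)\big)\log T+\gamma C_T.$$
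*For Bernoulli arms with means in $[1/4,3/4]$ and $\gamma\ge\max_i\Delta_i$, no secure algorithm can replace $80H/\gamma$ by less than $H/(16\gamma)$.*

## 4 Verification on Honest Reports

A secure algorithm must verify even when nobody attacks. We compute this standing cost at both ends of the trade-off with regret.

### 4.1 Saving Bandits with the Fewest Verifications

Let $q_i$ be the density, with respect to $P_i$, of the absolutely continuous part of $Q_i$. Write $\log_+=\max\{\log,0\}$, and define
$$V_{\min}=\inf\Big\{\sum_i\int v_i\,dP_i:\ \sum_i\int v_i\log_+\frac1{q_i}\,dP_i\ge1\ \ \forall Q\in\mathrm{Alt}_{i^*}\Big\},\tag{5}$$
where the $v_i$ range over bounded nonnegative measurable functions.

**Theorem 3.** *On honest reports, every secure algorithm has $\liminf V_T/\log T\ge V_{\min}$. With $\gamma=0$, Algorithm 1 has $O(\log T)$ regret under every attack, and its value of $\limsup V_T/\log T$ on honest reports tends to $V_{\min}$ as $c\to\infty$.*

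A clean sample is worth the mean log-likelihood ratio, whose positive and negative parts cancel to first order. Formula (5) says that an audit is worth the positive part alone. This is the source of the quadratic saving.

**Corollary 2.** *(a) On $\mathcal M_{\rm MAB}$, $V_{\min}$ depends only on the means. It is the infimum of $\sum_im_i$ over $m\ge0$ such that*
$$m_i\log\frac{1-\mu_i}{1-\theta}+m_{i^*}\log\frac{\mu^*}{\theta}\ge1\qquad\text{for all }i\ne i^*,\ \theta\in[\mu_i,\mu^*].$$
*For two arms with gap $\Delta$, $V_{\min}=1/\log(1+\Delta)$.*

*(b) Let $\mathcal M$ consist of layered episodic MDPs on $N$ state-action pairs, with a common start state, a common finite set of reward values and returns in $[0,1]$. Actions are deterministic Markov policies, outcomes are trajectories, and the attacker may rewrite the whole record of each episode. Then $V_{\min}\le2N/\Delta_{\min}$.*

### 4.2 Saving Bandits with No Loss in Regret

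Now let $\mathcal M=\mathcal M_{\rm MAB}$. For $i\ne i^*$ and $\theta\in(\mu_i,1)$, put
$$e_{\rho,\theta}(x)=1-\rho+\rho\,\frac{1-x}{1-\theta},\qquad\psi_i(\rho,\theta)=\int\log e_{\rho,\theta}\,dP_i.$$
Honda and Takemura (2010) proved that
$$\mathcal K_i(\theta):=\inf\{\mathrm{KL}(P_i\|\nu):\nu\text{ is a law on }[0,1]\text{ with mean}\ge\theta\}=\max_{\rho\in[0,1]}\psi_i(\rho,\theta).$$
The maximizer $\rho_i(\theta)$ is unique and positive, since $\psi_i$ is strictly concave in $\rho$ and increasing at $0$. Write $\mathcal K_i$ and $\rho_i$ for the values at $\theta=\mu^*$, and define
$$R^\star=\sum_{i\ne i^*}\frac{\Delta_i}{\mathcal K_i},\qquad V^\star=\sum_{i\ne i^*}\frac{\rho_i}{\mathcal K_i}+\frac{\mu^*}{1-\mu^*}\max_{i\ne i^*}\frac{\rho_i}{\mathcal K_i}.$$
Here $R^\star\log T$ is the optimal regret in the problem without an attacker (Burnetas and Katehakis, 1996).

**Theorem 4.** *(a) Let $\omega(T)\to\infty$ arbitrarily slowly. Algorithm 2 can be tuned so that, for every $P\in\mathcal M_{\rm MAB}$ and uniformly over attacks,*
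$$R_T\le(R^\star+o(1))\log T,\qquad V_T\le(V^\star+o(1))\log T+\omega(T)\min\{J_T,\log T\}.$$

*(b) If a secure algorithm has $\limsup R_T/\log T\le R^\star$ on honest reports from $P$, then it has $\liminf V_T/\log T\ge V^\star$ on those reports.*

*(c) We have $(1-\mu^*)H\le V^\star\le2H/(1-\mu^*)$.*

For Bernoulli arms, $\rho_i=\Delta_i/\mu^*$. With two such arms,
$$V^\star=\frac{R^\star}{\mu^*(1-\mu^*)}.$$
For means $0.50$ and $0.49$, this gives $R^\star\approx50$ and $V^\star\approx200$, while $V_{\min}\approx100.5$. An algorithm that learns from verified rewards alone needs about $20{,}000\log T$ verifications (Proposition 1).

The algorithm bets a fraction $\rho$ of its wealth on each report. It verifies the report with probability equal to the share of its new wealth that comes from the bet. The next lemma is a variant of the active e-value of Xu et al. (2025), with an additional factor $\lambda$ for each audit that is passed.

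**Lemma 3.** *Let $u\ge0$, $\rho\in[0,1)$ and $e=1-\rho+\rho u$. Verify the report $Y$ with probability $1-(1-\rho)/e(Y)$. If $\lambda>0$ and $\lambda\,\mathbb Eu(X)\le1$, then under every attack*
$$\mathbb E\big[e(Y)\,\lambda^Z\,\mathbf 1(Z=0\text{ or }X=Y)\big]\le1.$$

Indeed, given $(X,Y)$, the expectation is $1-\rho+\lambda\rho\,u(Y)\mathbf 1(X=Y)\le1-\rho+\lambda\rho\,u(X)$. With $\lambda=1$ and honest reports, the bet pays exactly what it would pay on trusted data.

> **Algorithm 2: Bet-and-Audit.** Take $\ell=\ell(T)\to\infty$ with $\ell=o(\log T)$, and let $\eta=1/\log\ell$. A *trial* is either *light* or *heavy*.
>
> 1. *Pilot.* Pull and verify each arm $\lceil\sqrt\ell\rceil$ times. Let $j$ have the largest empirical mean $\hat\mu_j$, and set $\theta=\hat\mu_j-\eta$. For $i\ne j$, let $\hat\rho_i\in[0,1-\eta]$ maximize the empirical mean of $\log e_{\rho,\theta}$ on arm $i$, and call the maximum $\hat{\mathcal K}_i$. End the trial if $\theta<\eta$ or some $\hat{\mathcal K}_i<\eta$.
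> 2. *Bets.* For $i\ne j$, set $e_i=e_{\hat\rho_i,\theta}$ and $N_i=\lceil(1+\eta)\ell/\hat{\mathcal K}_i\rceil$. Set $\hat\rho_j=\eta^2$ and $e_j(x)=1-\eta^2+\eta^2x/\theta$. Pull each arm $i$ a further $N_i$ times, with arm $j$ last, according to step 3 or step 4.
> 3. *Light trial.* Verify a report $y$ of arm $i$ with probability $1-(1-\hat\rho_i)/e_i(y)$. Let $M_i$ count these verifications, and let $L_i$ be the sum of $\log e_i(Y_t)$ over these pulls. Use $N_j=\lceil(\bar M+\eta\ell)/\eta^2\rceil$, where $\bar M=\frac\theta{1-\theta}\max_{i\ne j}M_i$. *Certify* $j$ if these verifications expose no lie, $L_i\ge\ell$ for all $i\ne j$, $L_j\ge0$ and $M_j\ge\bar M$.
> 4. *Heavy trial.* Verify every pull, let $L_i$ be the sum of $\log e_i(X_t)$, and use $N_j=\lceil\ell/\eta^4\rceil$. *Certify* $j$ if $L_i\ge\ell$ for every $i$, including $j$.
>
> Repeat the following *cycle*: run one light trial and, if it certifies nothing, run $\lceil1/\eta\rceil$ heavy trials. Let $S_j$ count the certificates of $j$ in the first $N$ trials. Commit to $j$, and stop verifying, as soon as $\ell S_j-N\log2\ge\log T$.

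## 5 Comparison of Verification Models

**Secure channels.** In the formal protocol of Rangi et al. (2022), also used by Shi (2026), the learner chooses in advance to see either $X_t$ or $Y_t$. Honest reports then bring no saving.

**Proposition 1.** *In the secure channel protocol with $\gamma=0$, the optimal constant is (4), both on honest reports and under the worst attack. On honest reports, every secure algorithm has*
$$\liminf\frac{V_T}{\log T}\ge\inf\Big\{\sum_im_i:\ \sum_im_i\mathrm{KL}(P_i\|Q_i)\ge1\ \ \forall Q\in\mathrm{Alt}_{i^*}\Big\}.$$
*On $\mathcal M_{\rm MAB}$, if the best arm is not deterministic and $\limsup R_T/\log T\le R^\star$ on honest reports, then $V_T/\log T\to\infty$.*

The displayed constant is the sample complexity of best arm identification (Garivier and Kaufmann, 2016). The proof also applies to audits when the attacker sends a constant report. Hence the factor $\omega(T)$ in Theorem 4 cannot be replaced by a constant.

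**One-bit verification.** Rangi et al. asked about verification that reveals only whether $X_t=Y_t$.

**Proposition 2.** *With one-bit verification on $\mathcal M_{\rm MAB}$, for any $\omega(T)\to\infty$, an algorithm that does not know $J_T$ guarantees*
$$R_T\le(R^\star+o(1))\log T+\omega(T)J_T,\qquad V_T\le(V^\star+o(1))\log T+\omega(T)J_T.$$
*A regret term linear in $J_T$ is unavoidable.*

**No verification.** Against weak attackers, who act before seeing the action, regret can degrade additively in an unknown budget (Gupta et al., 2019, following Lykouris et al., 2018). A recent preprint (arXiv:2612.50118) combines the Gaussian Lai–Robbins constant with a term linear in the corruption. Against strong attackers, optimal rates require a known budget (Bogunovic et al., 2021; He et al., 2022; Di and Gu, 2026). The regret bound in Theorem 4 has no corruption term at all.

**Audits of a fixed proxy.** The closest technical work is that of Ao et al. (2026). They obtain the asymptotically optimal cost of best arm identification with selective audits, for a finite family of i.i.d. laws of outcome and proxy. Their allocation program is an analogue of (2) for one memoryless environment. Wu (2026) studies minimax regret with selectively verified feedback in Gaussian process bandits. In our setting, an adaptive attacker chooses the law of the reports and may change it in every round.

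**Sources of the techniques.** The contrast between $1/\Delta$ and $1/\Delta^2$ is familiar from comparison and polling audits of elections (Lindeman and Stark, 2012). Xu et al. (2025) and Csillag et al. (2025) build e-values from proxies by random querying. Dong and Ma (2023) use a test followed by commitment to obtain instance-optimal regret. Lemma 2 is a version of the calibration theorem of Foster and Vohra (1998), and Bernstein et al. (2014) use calibration to exploit unknown restrictions on an opponent. Brandão et al. (2014) show that adaptivity does not help an adversary in testing between two convex sets of laws.

## 6 Conclusions

We determined the exact trade-off between regret, verification and contamination against adaptive poisoning attacks. One algorithm is optimal for all closed convex attacker models. In multi-armed bandits, the attack-free regret constant can be kept under every attack, at a standing cost of exactly $(V^\star+o(1))\log T$ verifications.

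Our results are asymptotic, assume a unique best action, and bound verifications in expectation. Algorithm 2 needs only one-dimensional concave maximization, but Algorithm 1 is not efficient and has no useful convergence rate. Natural next steps are finite-time versions, exact results under a hard cap on verifications, and the optimal number of one-bit verifications.

## Appendix A: Proof of Theorem 1

We use three standard facts throughout.

- **Minimax theorem** (Sion, 1958). Consider a real function on a product of two convex sets, one of them compact. If it is convex and continuous in the compact variable, and concave and continuous in the other, then $\min\sup=\sup\min$.
- **Donsker–Varadhan formula.** On a compact metric space, $\mathrm{KL}(\alpha\|\beta)=\sup_f\{\int f\,d\alpha-\log\int e^f\,d\beta\}$, with $f$ ranging over continuous functions.
- **Ville's inequality.** A nonnegative supermartingale started at $1$ reaches $x$ with probability at most $1/x$.

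**Lemma 4.** *For fixed $\pi_i$, the map $(a,\pi_i')\mapsto D_a(\pi_i\|\pi_i')$ is lower semicontinuous, with the $L^1(\pi_i^Y)$ topology on $a$ and the weak topology on $\pi_i'$.*

*Proof.* For finite measures, let $\mathrm{Ent}(\alpha|\beta)=\int\log(d\alpha/d\beta)\,d\alpha$, or $\infty$ if $\alpha\not\ll\beta$. This equals the supremum of $\int(f+1)\,d\alpha-\int e^f\,d\beta$ over continuous $f$, so it is jointly lower semicontinuous. Splitting the observations into unverified and verified ones gives
$$D_a(\pi_i\|\pi_i')=\mathrm{Ent}\big((1-a)\pi_i^Y\,\big|\,\pi_i'^{\,Y}\big)+\mathrm{Ent}\big(a\pi_i\,\big|\,\pi_i'\big)-\int\big(a\log a+(1-a)\log(1-a)\big)\,d\pi_i^Y.$$
The last term is continuous in $a$. ∎

Fix a secure algorithm and a memoryless attack $\pi$. Let $n_i^T\log T$ be the expected number of pulls of $i$. The measure $E\mapsto\mathbb E\sum_t\mathbf 1(i_t=i,Y_t\in E,Z_t=1)$ is at most $(n_i^T\log T)\,\pi_i^Y$. Let $a_i^T\in[0,1]$ be its density with respect to the latter measure.

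The allocation $(n^T,a^T)$ has $\sum_im_i^T=V_T/\log T$, and its objective value in (2) is $G_T/\log T$. Write $I_T=I_{n^T,a^T}$. We take convex combinations of allocations in the coordinates $(n_i,n_ia_i)$, in which both $I_{n,a}$ and the objective are linear.

**Lemma 5.** *Consider any sequence of horizons along which $V_T=O(\log T)$.*

*(a) For every $\pi'\in\Pi$, $\liminf I_T(\pi')\ge1$.*

*(b) For every $\epsilon>0$, some finite convex combination of these allocations has $I\ge1-\epsilon$ on all of $\Pi$.*

*Proof.* (a) By the chain rule, $I_T(\pi')\log T$ is the divergence between the laws of the learner's transcript under $\pi$ and $\pi'$.

Suppose first that the true model of $\pi'$ is in $\mathcal M$ and has a best action other than $i^*$. Let $E$ be the event that $i^*$ is pulled more than $T/2$ times. Security gives $\mathbb P_\pi(E)\to1$ and $\mathbb P_{\pi'}(E)=o(T^{\alpha-1})$ for every $\alpha>0$. By data processing, the divergence is at least $\mathbb P_\pi(E)\log(1/\mathbb P_{\pi'}(E))-\log2$. This proves the claim for such $\pi'$.

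For a general $\pi'\in\Pi$ with true model $Q$, take $Q'$ from the Assumption and put
$$\pi_i''=(1-\epsilon)\pi_i'+\big(Q_i'-(1-\epsilon)Q_i\big)\otimes\pi_i'^{\,Y}.$$
This environment has true model $Q'$ and the same report laws as $\pi'$. Also, $\pi_i''(\cdot|y)\ge(1-\epsilon)\pi_i'(\cdot|y)$. By (1),
$$I_T(\pi'')\le I_T(\pi')+\frac{V_T}{\log T}\log\frac1{1-\epsilon}.$$
Apply the first case to $\pi''$ and let $\epsilon\to0$.

(b) Let $\mathcal G$ be the convex set of continuous functions on $\Pi$ that lie below some finite convex combination of the $I_T$. Each $I_T$ is nonnegative and lower semicontinuous, so it is an increasing limit of members of $\mathcal G$. For any probability measure $\xi$ on $\Pi$, Fatou's lemma and (a) give
$$\sup_{g\in\mathcal G}\int g\,d\xi\ge\sup_T\int I_T\,d\xi\ge1.$$
The minimax theorem now gives $\sup_{g\in\mathcal G}\min_\Pi g\ge1$. ∎

*Proof of Theorem 1.* We may assume that $\Gamma(\pi)>-\infty$. Then $\Delta_i\ge\gamma\kappa_i$ for all $i$, so $G_T\ge cV_T$. If $G_T\le g\log T$ along a sequence of horizons, Lemma 5(b) applies. Dividing the resulting allocation by $1-\epsilon$ makes it feasible, with objective at most $g/(1-\epsilon)$. Hence $g\ge\Gamma(\pi)$. ∎

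## Appendix B: Proof of Theorem 2

*Proof of Lemma 1.* Take a feasible allocation with objective below $A$. Increase $n$ slightly, so that all $n_i>0$ and $\min_\Pi I_{n,a}>1$. By Lemma 4 and compactness of $\Pi$, this minimum is lower semicontinuous in $a$. Continuous rules are dense among all rules in $L^1$. We may therefore take every $a_i$ continuous, keeping the minimum above $1$ and the objective below $A$.

Fix $Q\in\mathrm{Alt}_{i^*}$. The expression $\int f_i\,d\pi_i^{a_i}-\log\int e^{f_i}\,d\pi_i'^{\,a_i}$ is concave and continuous in $f_i$, and convex and continuous in $\pi_i'$. Over laws $\pi_i'$ with $X$-marginal $Q_i$, the maximum of $\int e^{f_i}\,d\pi_i'^{\,a_i}$ is $\int\bar f_i\,dQ_i$, attained by measurably selecting a maximizing report. The Donsker–Varadhan formula and the minimax theorem thus give
$$\min_{\pi_i'}D_{a_i}(\pi_i\|\pi_i')=\sup_{f_i}\Big\{\int f_i\,d\pi_i^{a_i}-\log\int\bar f_i\,dQ_i\Big\}.$$
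The $n$-weighted sum of the left sides exceeds $1$. After adding suitable constants to the $f_i$, we obtain a test with
$$\sum_in_i\int f_i\,d\pi_i^{a_i}>1,\qquad\int\bar f_i\,dQ_i<1\quad\text{for all }i.$$

Each $\bar f_i$ is continuous, so the second condition holds on a neighbourhood of $Q$. Finitely many such neighbourhoods cover $\mathrm{Alt}_{i^*}$. With $|n|=\sum_in_i$, their tests form a plan with $j=i^*$ and $w=n/|n|$. It satisfies $|n|b_p(\pi)>1$ and $|n|g_p(\pi)<A$, which imply the two required inequalities.

Finally, the plans with a given candidate and number of tests form a separable metric space in the uniform norm. Power and cost are continuous in the plan, and the inequalities are strict. A countable dense set of plans therefore suffices. ∎

We shall use the following fact. If a real or vector martingale $M$ starts at $0$ and has increments bounded by $b$, then for any bounded stopping time $\tau$ and any $\epsilon>0$,
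$$\mathbb E\|M_\tau\|\le b\sqrt{\mathbb E\tau}\le\epsilon\,\mathbb E\tau+b^2/(4\epsilon).\tag{6}$$

*Proof of Lemma 2.* Let $U_z(t)=\sum_{s\le t:\,z_s=z}(\hat\Phi_s-z)$. Choose a constant $\Lambda>0$ so that $\|\hat\Phi_t-z\|^2\le2\delta\Lambda$ always, and put $\Psi(u)=\sqrt{\Lambda^2+\|u\|^2}$. Then $\|\nabla\Psi\|\le1$ and $\nabla^2\Psi\preceq I/\Lambda$.

Every point $u$ of the cube has a net point $z$ within distance $\delta$. By the minimax theorem, some distribution $\sigma_t$ on $\mathcal Z$ therefore satisfies
$$\sum_z\sigma_t(z)\big\langle\nabla\Psi(U_z(t-1)),\,u-z\big\rangle\le\delta\quad\text{for all }u\text{ in the cube}.$$
Draw $z_t\sim\sigma_t$. The past determines $\pi_t$, and $\hat\Phi_t$ has mean $\Phi(\pi_t)$ given the past and $z_t$. Hence $\sum_z\Psi(U_z)$ increases by at most $2\delta$ per round in conditional expectation. It follows that
$$\mathbb E\sum_z\|U_z(\tau)\|\le2\delta\,\mathbb E\tau+|\mathcal Z|\Lambda.$$
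To replace $\hat\Phi_t$ by $\Phi(\pi_t)$, apply (6) for each $z$ with $\epsilon=\delta/|\mathcal Z|$. ∎

*Proof of Theorem 2.* Fix $P$, $\mathcal S$ and $A>\max\{\Gamma(\mathcal S),0\}$. The conditions in Lemma 1 are open in $\pi$, and $\mathcal S$ is compact. So for all large $k$, every $\pi\in\mathcal S$ has a plan $p'$ among the first $k$ with
$$b_{p'}(\pi)\ge2/k,\qquad g_{p'}(\pi)\le A\,b_{p'}(\pi).\tag{7}$$
Fix such a $k\ge48$ and any attack obeying $\mathcal S$. Let $\tau$ be the round of commitment, or $T$ if there is none.

**Step 1: Wrong commitments.** If $j\ne i^*$, then $P\in\mathrm{Alt}_j$. By (3), $e^{L(j,P)}$ is a supermartingale. The algorithm thus commits to $j$ with probability at most $1/T$. The expected regret and net cost after $\tau$ are both at most $K$.

**Step 2: Accurate forecasts.** Let $N_z$ count the rounds $t\le\tau$ with $z_t=z$, and let $\bar\pi_z$ be the average of $\pi_t$ over them. By convexity, $\bar\pi_z\in\mathcal S$. Call $z$ *accurate* if $N_z>0$ and $\|\Phi(\bar\pi_z)-z\|\le\sqrt\delta$. Let $N_{\rm bad}$ count the rounds up to $\tau$ whose forecast is not accurate. Lemma 2 gives
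$$B\,\mathbb EN_{\rm bad}\le3\,\mathbb E\tau/k^2+O_k(1).\tag{8}$$

Let $z$ be accurate. Powers and costs at $z$ and at $\bar\pi_z$ differ by at most $k^{-2}$. The plan given by (7) for $\bar\pi_z$ is therefore eligible at $z$, with ratio at most $A'=A+(A+1)/k$. The selected plan $p=p(z)$ has a ratio no larger. Returning from $z$ to $\bar\pi_z$, we obtain
$$b_p(\bar\pi_z)\ge\frac1{2k},\qquad g_p(\bar\pi_z)\le A_k\,b_p(\bar\pi_z),\qquad A_k=A'+\frac{2(A'+1)}k.\tag{9}$$
The candidate of $p$ must be $i^*$. Otherwise (3) with $Q=P$ and Jensen's inequality would give $b_p(\bar\pi_z)\le0$.

**Step 3: The accumulated power.** Put
$$W=(1-k^{-2})\sum_{z\text{ accurate}}N_z\,b_{p(z)}(\bar\pi_z).$$
For each $Q$, write $L(i^*,Q)$ as a martingale plus the sum of the conditional means of its increments, given the past and $z_t$. Since $b_{p,f}$ is linear in $\pi$, this sum at time $\tau$ is at least $W-BN_{\rm bad}$ on every sample path.

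On the other hand, $\min_QL(i^*,Q)\le\log T+B$ at time $\tau$. Applying (6) to the finitely many martingales and using (8) yields
$$\mathbb EW\le\log T+4\,\mathbb E\tau/k^2+O_k(1).$$
By (8) and (9), we also have $\mathbb EW\ge\mathbb E\tau/(3k)-O_k(1)$. Together these give
$$\mathbb E\tau\le4k\log T+O_k(1),\qquad\mathbb EW\le(1+16/k)\log T+O_k(1).\tag{10}$$

**Step 4: The net cost.** Given the past and $z_t$, the mean net cost of a round is at most $B$. If the selected candidate is $i^*$, it is at most $(1-k^{-2})g_{p(z_t)}(\pi_t)+(1+c)/k^2$. Sum these bounds over $t\le\tau$, using (9) and the linearity of $g_p$. Then (8) and (10) give
$$
\begin{aligned}
G_T&\le A_k\,\mathbb EW+B\,\mathbb EN_{\rm bad}+(1+c)\,\mathbb E\tau/k^2+K\\
&\le\Big(A_k\big(1+\tfrac{16}k\big)+\tfrac{4(4+c)}k\Big)\log T+(A_k+1)\,O_k(1).
\end{aligned}
$$

The constants $O_k(1)$ do not depend on $P$, $\mathcal S$ or the attack. Choose $k=k(T)\to\infty$ so slowly that $k$ and these constants are $O(\sqrt{\log T})$. Since $A_k\to A$, we get $G_T\le(A+o(1))\log T$ uniformly over attacks obeying $\mathcal S$. The algorithm does not depend on $A$, which proves the bound.

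Taking $\mathcal S=\mathcal E(P)$ in (10) gives $R_T\le\mathbb E\tau+K=O(\log^2T)$ under every attack. So the algorithm is secure. The final assertions of the theorem follow from Theorem 1. ∎

## Appendix C: Proof of Corollary 1

Set $c=1$. By Theorems 1 and 2, it suffices to bound $\Gamma(\mathcal E(P))$.

**Upper bound.** Consider $\pi$ with $\Gamma(\pi)>-\infty$, so that $\kappa_i\le\Delta_i/\gamma$ for all $i$. Put $h_i=\Delta_i/2$ for $i\ne i^*$, and $h_{i^*}=\Delta_{\min}/2$. Use $n_i=8/h_i^2$ and the constant rules $a_i=\max\{h_i,\kappa_i\}$.

Every alternative $\pi'$ either raises a suboptimal mean to at least $\theta=\mu_i+h_i$, or lowers the best mean to at most $\theta=\mu^*-h_{i^*}$. For the arm $i$ concerned, consider the observable quantity
$$U=\pm\big(\theta-Y-Z(X-Y)/a_i\big),$$
with the plus sign in the first case. Its mean under $\pi'$ is at most $0$. Under $\pi$ we have $\mathbb EU=h_i$ and $\mathbb EU^2\le1+\kappa_i/a_i\le2$. Also, $|h_iU/4|\le1/2$.

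Apply the Donsker–Varadhan formula to $\log(1+h_iU/4)$, using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. This gives $D_{a_i}(\pi_i\|\pi_i')\ge h_i^2/8$, so the allocation is feasible. Its objective is at most $32H+32H/\gamma+16/\Delta_{\min}\le80H/\gamma$.

**Lower bound.** Put $\kappa_i=\Delta_i/(4\gamma)\le1/4$. Let $\pi_i$ give the pairs $(X,Y)=(1,1),(1,0),(0,0)$ the probabilities $\mu_i-\kappa_i$, $\kappa_i$ and $1-\mu_i$.

For a suboptimal arm $i$, form an alternative by moving mass $\Delta_i$ from $(0,0)$ to $(1,0)$. The report law is unchanged. Bounding KL by $\chi^2$, the conditional divergence given any report is at most
$$\frac{\Delta_i^2}{(\kappa_i+\Delta_i)(1-\mu^*)}\le16\gamma\Delta_i.$$
Feasibility forces $m_i\ge1/(16\gamma\Delta_i)$. Since $\Delta_i\ge\gamma\kappa_i$, we get $\Gamma(\pi)\ge H/(16\gamma)$. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Let $\pi$ be honest, and let $V_0$ be the infimum of $\sum_im_i$ over feasible allocations. Lemma 5(b) gives the lower bound with $V_0$ in place of $V_{\min}$. For $\gamma=0$, we have $\Gamma(\pi)/c\to V_0$ as $c\to\infty$, so Theorem 2 gives the upper bound. It remains to show that $V_0=V_{\min}$.

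Since $\pi_i(\cdot|y)=\delta_y$, the conditional divergence in (1) is $-\log u_i(y)$, where $u_i(y)=\pi_i'(\{y\}|y)$. Suppose that $\pi'\in\mathcal E(Q)$ has report laws $P$. Then $u_iP_i\le Q_i$, so $u_i\le\min\{1,q_i\}$ almost surely under $P_i$. A maximal coupling attains equality. Thus any feasible allocation gives functions $v_i=n_ia_i$ that satisfy the constraint in (5).

Conversely, let $v$ satisfy that constraint. For large $N$, let $F_N$ be $I_{n,a}$ with $n_i=N$ and $a_i=v_i/N$. These functions are lower semicontinuous and increase with $N$. If $\pi'$ has report laws $P$, then $F_N(\pi')\ge1$. Otherwise $F_N(\pi')\to\infty$.

The increasing open sets $\{F_N>1-\epsilon\}$ therefore cover the compact set $\Pi$, and one of them equals $\Pi$. Dividing that allocation by $1-\epsilon$ makes it feasible. ∎

*Proof of Corollary 2.* (a) For necessity, mix $P_i$ with $\delta_1$ and $P_{i^*}$ with $\delta_0$ so that both means become $\theta$. Then $q_i\ge(1-\theta)/(1-\mu_i)$ and $q_{i^*}\ge\theta/\mu^*$. The constraint in (5) implies the stated one, with $m_i=\int v_i\,dP_i$.

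For sufficiency, take $v_i(y)=m_i(1-y)/(1-\mu_i)$ for $i\ne i^*$, and $v_{i^*}(y)=m_{i^*}y/\mu^*$. Suppose that $\mu_i(Q)\ge\mu_{i^*}(Q)$. By Jensen's inequality, the sum in the constraint of (5) is at least
$$m_i\log_+\frac{1-\mu_i}{1-\mu_i(Q)}+m_{i^*}\log_+\frac{\mu^*}{\mu_{i^*}(Q)}.$$
This is at least the stated expression at the point $\theta\in[\mu_i,\mu^*]$ nearest to $\mu_i(Q)$.

For two arms, both logarithms equal $\log(1+\Delta)$ at $\theta_0=\mu^*/(1+\Delta)$, which gives the lower bound. With $(m_{i^*},m_i)=(\theta_0,1-\theta_0)/\log(1+\Delta)$, the left side of the constraint equals $1+\mathrm{kl}(\theta_0,\theta)/\log(1+\Delta)\ge1$, where $\mathrm{kl}$ is the Bernoulli divergence.

(b) The set of such MDPs is compact, so each $Q\in\mathrm{Alt}_{i^*}$ comes from an MDP. For a state-action pair $s$, let $t_s$ be the total variation distance between the two laws of the reward and next state. Let $d^\sigma(s)$ be the probability under $P$ that policy $\sigma$ visits $s$, and let $\sigma_s$ maximize it.

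We claim that $d^\sigma(s)t_s\le\mathrm{TV}(P_\sigma,Q_\sigma)$. Let $F$ be an event for the transition at $s$ with $P(F|s)-Q(F|s)=t_s$. The function $\mathbf 1(\text{visit }s)(\mathbf 1_F-Q(F|s))$ has oscillation at most $1$. Its mean is $d^\sigma(s)t_s$ under $P_\sigma$ and $0$ under $Q_\sigma$, which proves the claim.

Some policy $\sigma$ has its value changed by at least $\Delta_{\min}/2$. Coupling its trajectories step by step gives
$$\Delta_{\min}/2\le\mathrm{TV}(P_\sigma,Q_\sigma)\le\sum_sd^\sigma(s)t_s\le\sum_s\mathrm{TV}(P_{\sigma_s},Q_{\sigma_s}).$$
Finally, $\int\log_+(1/q_i)\,dP_i\ge\int(1-q_i)_+\,dP_i=\mathrm{TV}(P_i,Q_i)$. Starting from $v=0$ and adding $2/\Delta_{\min}$ to $v_{\sigma_s}$ for each $s$ therefore satisfies the constraint in (5). ∎

## Appendix E: Proof of Theorem 4

Write $a_{\rho,\theta}=1-(1-\rho)/e_{\rho,\theta}$, with $a_{1,\theta}\equiv1$.

**Lemma 6.** *Let $i\ne i^*$ and $\mu_i<s\le\mu^*$, and put $\lambda=(1-s)/(1-\mu^*)$.*

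*(a) $\int a_{\rho_i(s),s}\,dP_i=\rho_i(s)$.*

*(b) For all $\rho$, $\psi_i(\rho,s)\le\psi_i(\rho,\mu^*)\le\psi_i(\rho,s)+\log\lambda$.*

*(c) $\mathcal K_i-\mathcal K_i(s)\ge\rho_i(s)\log\lambda$, and $\rho_i(s)\to\rho_i$ as $s\uparrow\mu^*$.*

*Proof.* We have $\rho\,\partial_\rho\psi_i=1-\int(1/e_{\rho,s})\,dP_i$. At the maximizer, therefore,
$$\int\frac{dP_i}{e_{\rho_i(s),s}}\le1,\quad\text{with equality if }\rho_i(s)<1.\tag{11}$$
This gives (a).

With $a=a_{\rho,s}$, we have $e_{\rho,\mu^*}=(1-a+a\lambda)e_{\rho,s}$ and $\lambda^a\le1-a+a\lambda\le\lambda$. This gives (b) and, together with (a), the inequality in (c).

The function $\psi_i(\cdot,\mu^*)$ is upper semicontinuous on $[0,1]$ and has a unique maximizer. Its near-maximizers thus converge to $\rho_i$. By (b), this applies to $\rho_i(s)$. ∎

### E.1 Upper Bound

All estimates below are for large $\ell$, and hold conditionally on the history before the trial. Every trial lasts $O(K\ell/\eta^4)$ rounds, and every cycle lasts $O(K\ell/\eta^5)$ rounds.

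**Step 1: A trial certifies a wrong arm with probability at most $e^{-\ell}$.** Condition on the pilot, suppose that $j\ne i^*$, and let $i=i^*$.

In a heavy trial, either $\mu^*\ge\theta$ and $\mathbb Ee_i(X)\le1$ on arm $i$, or $\mu_j<\theta$ and $\mathbb Ee_j(X)\le1$ on arm $j$. Markov's inequality applies to $e^{L_i}$ or to $e^{L_j}$.

In a light trial with $\mu^*\ge\theta$, multiply the factors of Lemma 3 over the pulls of $i$, with $\lambda=1$. The product has mean at most $1$, and it is at least $e^\ell$ upon certification.

In a light trial with $\mu^*<\theta$, multiply over the pulls of both arms, with $\lambda_i=(1-\theta)/(1-\mu^*)$ and $\lambda_j=\theta/\mu^*$. The product again has mean at most $1$. Upon certification, $\log x\ge1-1/x$ shows that its logarithm is
$$L_i+L_j+M_i\log\lambda_i+M_j\log\lambda_j\ge\ell+(\theta-\mu^*)\Big(\frac{M_j}\theta-\frac{M_i}{1-\theta}\Big)\ge\ell.$$

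**Step 2: The pilot.** Call the pilot *good* if every empirical distribution function is uniformly within $\eta^4$ of the true one. The attack does not affect this event. By the Dvoretzky–Kiefer–Wolfowitz inequality, it fails with probability at most $2K\exp(-2\sqrt\ell\,\eta^8)$.

After a good pilot, $j=i^*$ and $\eta/2\le\mu^*-\theta\le2\eta$. For $\rho\le1-\eta$, the function $\log e_{\rho,\theta}$ is monotone and bounded in absolute value by $\log(1/\eta)$. Its empirical mean is therefore within $\eta^3$ of $\psi_i(\rho,\theta)$, simultaneously for all such $\rho$.

Concavity gives $\psi_i((1-\eta)\rho_i,\mu^*)\ge(1-\eta)\mathcal K_i$. By Lemma 6(b) and the convergence of near-maximizers,
$$\hat{\mathcal K}_i=\mathcal K_i+o(1),\qquad\hat\rho_i=\rho_i+o(1),$$
uniformly over good pilots. Hence every trial has expected regret at most $(R^\star+o(1))\ell$, under every attack.

**Step 3: Certifying the best arm.** After a good pilot, we have $\int\log e_i\,dP_i\ge(1-\eta^2)\hat{\mathcal K}_i$ for $i\ne j$, and
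$$\int\log e_j\,dP_j\ge\eta^2(\mu^*-\theta)/\theta-\eta^4/\theta^2\ge\eta^3/4.$$
In a light trial, an honest report $y$ of arm $j$ is verified with probability $\eta^2y/(\theta+\eta^2(y-\theta))$. Since $\theta+\eta^2\le\mu^*$, the mean of this probability lies between $\eta^2$ and $(1+o(1))\eta^2$.

Consider a heavy trial under any attack, or a light trial without attack. Condition on the pilot and, for arm $j$, on the earlier pulls. Each inequality required for certification then holds in expectation with margin at least $\eta^2\ell/4$. Each concerns a sum of $O(\ell/\eta^4)$ independent terms bounded by $\log(1/\eta)$. By Hoeffding's inequality and Step 2, the trial certifies $i^*$ with probability at least $1-\exp(-\ell^{1/3})$.

**Step 4: Verifications without attack.** After a good pilot, $\int a_{\hat\rho_i,\theta}\,dP_i\le\rho_i+o(1)$ for $i\ne j$. This is trivial if $\rho_i=1$, and follows from Lemma 6(a) and continuity otherwise.

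Thus $M_i$ has conditional mean at most $(\rho_i/\mathcal K_i+o(1))\ell$ and conditional variance $O(\ell)$. Consequently,
$$\mathbb EM_j\le(1+o(1))(\mathbb E\bar M+\eta\ell+1)\le\Big(\frac{\mu^*}{1-\mu^*}\max_{i\ne i^*}\frac{\rho_i}{\mathcal K_i}+o(1)\Big)\ell.$$
By Step 3, the heavy trials contribute $o(1)$ in expectation. An unattacked cycle therefore uses at most $(V^\star+o(1))\ell$ verifications in expectation.

**Step 5: Combining the trials.** By Step 1, $e^{\ell S_j}2^{-N}$ is a supermartingale for each $j\ne i^*$. Wrong commitments thus add at most $K$ to the regret.

Continue the process past $T$ without attack, and now let $N$ be the number of trials until commitment. At most $\eta N+1$ light trials certify nothing, because each of them except the last is followed by $\lceil1/\eta\rceil$ heavy trials. Steps 1 and 3 give
$$\mathbb ES_{i^*}\ge(1-o(1))\,\mathbb EN-1.$$
The stopping rule gives $\ell S_{i^*}-N\log2\le\log T+\ell$. Applying both bounds to $\min\{N,n\}$ and letting $n\to\infty$, we get
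$$\mathbb EN\le(1+o(1))\log T/\ell.$$
Together with Step 2, this proves the regret bound. It also gives $V_T=O(K\eta^{-4}\log T)$ under every attack.

Finally, couple each cycle with an unattacked copy that uses the same outcomes and coins. The two agree unless the cycle contains an attack, and the expected number of such cycles is at most $J_T$. By Step 4,
$$V_T\le(V^\star+o(1))\log T+O(K\ell/\eta^5)\,J_T.$$
Choosing $\ell$ with $K\ell\log^5\ell=o(\omega(T))$ proves (a).

### E.2 Lower Bound

Let the reports be honest, and take a sequence of horizons along which $V_T/\log T$ has a finite limit. Pass to a subsequence on which $n_i^T\to n_i$ for $i\ne i^*$, and $m_i^T\to m_i$ for all $i$.

Fix $i\ne i^*$, numbers $\mu_i<s\le\theta\le\mu^*$, and a law $\nu$ with mean at least $s$ and $\mathrm{KL}(P_i\|\nu)<\infty$. Define an alternative environment as follows.

- On arm $i$, draw $Y\sim\nu$. Set $X=Y$ with probability $(1-\theta)/(1-s)$, and $X=1$ otherwise.
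- On arm $i^*$, draw $Y\sim P_{i^*}$. Set $X=Y$ with probability $\theta/\mu^*$, and $X=0$ otherwise.
- Leave the other arms unchanged.

Arm $i$ has true mean at least $\theta$, and arm $i^*$ has true mean $\theta$. So this environment is in $\Pi$. Apply Lemma 5(a) and take the infimum over $\nu$:
$$n_i\mathcal K_i(s)+m_i\log\frac{1-s}{1-\theta}+m_{i^*}\log\frac{\mu^*}\theta\ge1.$$
Taking $s=\theta=\mu^*$ gives $n_i\ge1/\mathcal K_i$. The assumption on the regret forces equality for every $i\ne i^*$. Lemma 6(c) now yields
$$m_i\log\frac{1-s}{1-\theta}+m_{i^*}\log\frac{\mu^*}\theta\ge\frac{\rho_i(s)}{\mathcal K_i}\log\frac{1-s}{1-\mu^*}.$$
Let $s\uparrow\mu^*$, first with $\theta=\mu^*$ and then with $\theta=s$. We obtain
$$m_i\ge\frac{\rho_i}{\mathcal K_i},\qquad m_{i^*}\ge\frac{\mu^*}{1-\mu^*}\cdot\frac{\rho_i}{\mathcal K_i}.$$
These hold for every $i\ne i^*$, which proves (b).

### E.3 The Order of $V^\star$

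Let $U=e_{\rho_i,\mu^*}(X)$ with $X\sim P_i$. Then
$$\mathcal K_i=\mathbb E\log U\le\mathbb EU-1=\rho_i\Delta_i/(1-\mu^*).$$
Put $\beta=(1-\mu^*)/2$. For $0<u\le(1-\beta)/\beta$,
$$\log u\ge(1-\beta)(1-1/u)+\beta(u-1),$$
because the difference vanishes at $1$ and has derivative $(u-1)(1-\beta-\beta u)/u^2$. This applies to $U\le1/(1-\mu^*)$, and (11) then gives $\mathcal K_i\ge\rho_i\Delta_i/2$. Hence $(1-\mu^*)/\Delta_i\le\rho_i/\mathcal K_i\le2/\Delta_i$, which proves (c). ∎

## Appendix F: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Running Algorithm 1 on a fixed dummy report $y_0$ needs only a secure channel, and it attains (4) under every attack.

Conversely, fix $P$ and a secure algorithm for the channel protocol. Build an auditing algorithm that ignores the reports and, in unverified rounds, feeds the given algorithm fresh samples from $P_{i_t}$. Under any true model this simulates one particular attack, so the new algorithm is secure. Under $\pi=P\otimes\delta_{y_0}$, it behaves exactly as the given algorithm does on honest reports.

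Theorem 1 now gives the lower bound (4). For $\pi'=Q\otimes\delta_{y_0}$ we have $I_T(\pi')=\sum_im_i^T\mathrm{KL}(P_i\|Q_i)$, so Lemma 5(b) gives the bound on $V_T$.

For the last claim, suppose that $V_T=O(\log T)$ along a subsequence, and take limits as in E.2. Lemma 5(a) gives $n_i\ge m_i\ge1/\mathcal K_i$ for $i\ne i^*$. The assumption on the regret forces equality.

Let $\sigma^2>0$ be the variance of the best arm. For small $h>0$, the law with density $1-h(x-\mu^*)/\sigma^2$ with respect to $P_{i^*}$ has mean $\mu^*-h$, and the divergence of $P_{i^*}$ from it is $O(h^2)$. Lemma 5(a) thus gives
$$\mathcal K_i(\mu^*-h)/\mathcal K_i+m_{i^*}\,O(h^2)\ge1.$$
By Lemma 6(c), the first term is $1-\Omega(h)$. This is a contradiction for small $h$. ∎

*Proof of Proposition 2.* Run Algorithm 2 with light trials only. End a trial without a certificate as soon as any verification exposes a lie, including in the pilot. A verification that exposes no lie reveals $X_t=Y_t$, so one bit suffices.

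Step 1 of E.1 still applies, and ending a trial early cannot increase its regret. Coupling each trial with an unattacked copy gives $\mathbb ES_{i^*}\ge(1-o(1))\mathbb EN-J_T$. Hence
$$\mathbb EN\le(1+o(1))\big(\log T/\ell+1+J_T\big).$$
Both upper bounds follow as in Step 5.

For the lower bound, take two Bernoulli arms with gap $\Delta$, and report $1/2$ in the first $J$ rounds. Every verification in those rounds returns the same bit, so the learner learns nothing. On one of the two orderings of the arms, its regret is at least $\Delta J/2$. ∎
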